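\documentclass[12pt]{amsart}
\usepackage{amssymb}

\def\e{\text{\rm e}}
\def\E{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{remark}{Remark}

\title[Approximation of optimal consumption]{Doubly Exponential Approximation of Optimal Consumption in Short-Rate Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study infinite-horizon consumption from a bank account with utility $C^\alpha$, $0<\alpha<1$. Let the short-rate be a non-degenerate, non-explosive one-dimensional diffusion with locally Lipschitz coefficients, and let the value be finite. We show that policy iteration, started from an explicit function, has a doubly exponentially small relative error, uniformly in the state, the coefficients and the discount factor. For an arbitrary short-rate with a finite complete-market bound, the value can be found within $\varepsilon$ times that bound by $\log_2\ln(1/\varepsilon)+\ln^*(1/\varepsilon)+O(1)$ nested conditional expectations. Among schemes valid for all such short-rates, this number is optimal up to the additive constant.
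\end{abstract}

\maketitle

\section{Introduction}

Let $(r_t)$ be the interest rate paid on a bank account. It is a progressively measurable process with locally integrable paths on a space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ which satisfies the usual conditions and has trivial $\mathcal F_0$. We call these data a \textit{model}. The principal example is the diffusion
\begin{equation}\label{r}
dr_t=\mu(r_t)dt+\sigma(r_t)dW_t,\qquad r_0=r.
\end{equation}
An investor who consumes at a non-negative progressively measurable rate $C$ has wealth
$$
dV_t=(r_tV_t-C_t)dt,\qquad V_0=v>0,
$$
until the first time $\tau_A$ at which $V$ vanishes. Fix $\gamma\ge0$ and $\alpha\in(0,1)$. We study the following problem, under the name given to it by Synowiec \cite{Syn}.

\bigskip\noindent\textbf{Problem A} Find the supremum of
$$
J(C)=\E\int_0^{\tau_A}\e^{-\gamma t}C_t^\alpha dt
$$
and a consumption rate which attains it.

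\bigskip
The supremum has the form $Kv^\alpha$. Put
$$
q=\frac1{1-\alpha},\quad p=\frac{\alpha}{1-\alpha},\quad
Z_t=\e^{-\gamma t+\alpha\int_0^tr_sds},\quad N=\E\int_0^\infty Z_t^qdt.
$$
Then $K\le N^{1-\alpha}$; this is the complete-market bound. For the diffusion \eqref{r}, the main theorem of \cite{Syn} (Theorem 2 there) constructs a solution of the Hamilton--Jacobi--Bellman (HJB) equation for $K=K(r)$. It needs four hypotheses, which concern a semigroup on a function space, uniform integrability, and the function $N$. In particular $N$ has to be finite. The solution is an iterated pointwise limit of solutions of linear equations, and no error estimate is given.

We replace that scheme by one whose error is bounded in terms of $\alpha$ alone.

\begin{itemize}
\item Let \eqref{r} be non-degenerate and non-explosive, with locally Lipschitz coefficients, and let $K<\infty$. From an explicit initial function, $n$ linear equations give $K$ with relative error at most $2^{1-2^{n-n_0}}$ on the whole state space, for all $n\ge n_0=n_0(\alpha)$ (Theorem \ref{t1}).
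\item In any model with $N<\infty$, Markovian or not, the error $\varepsilon N^{1-\alpha}$ is reached with
$$
\log_2\ln(1/\varepsilon)+\ln^*(1/\varepsilon)+O(1)
$$
nested conditional expectations (Theorems \ref{t2} and \ref{t3}). Here $\ln^*x$ is the number of times $\ln$ must be applied to $x$ to get a number not exceeding $1$.
\item For schemes that work in all models with $N<\infty$, both terms are necessary, and no bound on the relative error is possible (Theorem \ref{t3}).
\end{itemize}
In these counts each linear equation or conditional expectation is evaluated exactly.

Problem A belongs to the family introduced by Merton \cite{Mer}. Existence and verification theorems for factor models were proved in \cite{FP}, \cite{HS} and \cite{GW}, and the last paper also gives upper and lower bounds based on fictitious complete markets. The work closest to ours is that of Gutekunst, Herdegen and Hobson \cite{GHH}. They characterize finiteness of the value for a factor with finitely many states, and compute it by a fixed-point iteration when $\alpha<1/2$. For diffusions they prove existence and verification theorems, and the convergence of a discretization on a bounded interval. In \cite{AGHH} a backward equation of the type \eqref{Y} below is solved in non-Markovian models by the method of sub- and supersolutions. A variational method is developed in \cite{GLT}, and a continuous iteration which contracts exponentially under coupling conditions is proposed in \cite{FSW}. These papers also allow risky assets, which we do not.

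Our basic step is Howard's policy iteration, which is a form of Newton's method \cite{PB}. For controlled diffusions, local quadratic convergence is studied in \cite{MJ} and an exponential rate in \cite{KSS}. A super-exponential rate for entropy-regularized problems with a large discount factor is proved in \cite{MWZ}, and unbounded coefficients are treated in \cite{Unb}. In Problem A the effective discount rate $\gamma-\alpha r$ may be unbounded in both directions, and the non-linearity is singular. We know of no earlier scheme for it with a model-independent error bound, and of no lower bound.

The method is a comparison of supermartingales. Our second operator, $\Pi$, is suggested by the perfect-foresight bounds for optimal stopping and their iteration, see \cite{Jam} and \cite{CG}. The trade-off between accuracy and depth of nesting was studied for optimal stopping by Goldberg and Chen \cite{GC}. The lower bound builds on the idea of Hoover and Keisler \cite{HK} that filtrations may be indistinguishable by conditional expectations up to a given rank.

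\section{Preliminaries}

For the diffusion \eqref{r} we use the following assumption, which is weaker than the standing assumption of \cite{Syn}.

\smallskip\noindent\textbf{(D)} $W$ is an $(\mathcal F_t)$-Brownian motion, $\mu$ and $\sigma$ are locally Lipschitz on an open interval $\mathcal O$, $\sigma\ne0$ on $\mathcal O$, and solutions started in $\mathcal O$ stay in $\mathcal O$ for all times.

\smallskip
We then write $\E^r$, $K(r)$ and $N(r)$ to show the initial rate. With $Qf=\frac12\sigma^2f''+\mu f'$, the HJB equation is
\begin{equation}\label{hjb}
QK+(\alpha r-\gamma)K+(1-\alpha)K^{-p}=0.
\end{equation}
The boundary condition used in \cite{Syn} is that, for every $C$ and $r$,
\begin{equation}\label{tr}
\lim_{n\to\infty}\E^r\e^{-\gamma(n\wedge\tau_A)}K(r_{n\wedge\tau_A})V_{n\wedge\tau_A}^\alpha=0.
\end{equation}

In any model, the substitution $C_t=v\e^{\int_0^tr_sds}\xi_t$ gives
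\begin{equation}\label{K}
K=\sup\Big\{\E\int_0^\infty Z_t\xi_t^\alpha dt\colon\ \xi\ge0\text{ progressive},\ \int_0^\infty\xi_tdt\le1\Big\}.
\end{equation}

Write $\E_t=\E(\cdot\,|\mathcal F_t)$, and let $\int f$ stand for the process $\int_0^tf_sds$. Supermartingales are taken c\`adl\`ag. A progressive process is called \textit{positive} if its paths are locally bounded and locally bounded away from $0$. A supermartingale which is a.s.\ strictly positive at each time is positive in this sense \cite[II.3.4]{RY}.

We often use integration by parts in the following form. If $S+\int f$ is a local supermartingale and $B$ is positive and absolutely continuous, then $BS+\int(Bf-B'S)$ is a local supermartingale.

For a positive process $X$ put $c^X=(Z/X)^q$, so that
$$
c^XX=Z(c^X)^\alpha=Z^qX^{-p}.
$$

\begin{df}
A positive c\`adl\`ag process $U$ is a \textit{supersolution} if $U+(1-\alpha)\int Z^qU^{-p}$ is a supermartingale. Equivalently, $U\e^{(1-\alpha)\int c^U}$ is a supermartingale.
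\end{df}

If $N<\infty$, then
\begin{equation}\label{UN}
U_t=\Big(\E_t\int_t^\infty Z_s^qds\Big)^{1-\alpha}
\end{equation}
is a supersolution with $U_0=N^{1-\alpha}$. Indeed, $U^q\e^{\int c^U}$ is a positive local martingale, so its power $1-\alpha$ is a supermartingale.

Let $K<\infty$. For a positive $X$ and $c=c^X$ define
$$
\Gamma X_t=\E_t\int_t^\infty Z_sc_s^\alpha\e^{-\alpha\int_t^sc_udu}ds .
$$
Thus $\Gamma X_0\,v^\alpha=J(C)$ for the feedback $C=c^XV$. By \eqref{K},
\begin{equation}\label{mart}
\e^{-\alpha\int c}\,\Gamma X+\int Zc^\alpha\e^{-\alpha\int c}
\end{equation}
is a uniformly integrable martingale. Hence $\Gamma X$ has a positive c\`adl\`ag version, and $\Gamma X+\int(Zc^\alpha-\alpha c\,\Gamma X)$ is a local martingale.

The next result is of a familiar kind (compare \cite{AGHH}). We need it with no assumption other than $K<\infty$, so a proof is included in Section \ref{s-tools}.

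\begin{prop}\label{p1}
If $K<\infty$, then there is a least supersolution $Y$. It satisfies $Y_0=K$, $\Gamma Y=Y$ and
\begin{equation}\label{Y}
Y_t=(1-\alpha)\E_t\int_t^\infty Z_s^qY_s^{-p}ds,\qquad t\ge0 .
\end{equation}
In particular the feedback $C=c^YV$ is optimal.
\end{prop}

Errors will be measured by the iterates $\psi^n$ of
$$
\psi(x)=\alpha x+(1-\alpha)x^{-p},\qquad x\ge1,
$$
which is Newton's map for the equation $x^q=1$. We have $\psi(1)=1$, $\psi'(1)=0$, $0\le\psi'\le\alpha$ and $\psi''\le q$. So the numbers $\delta_n=\frac q2(\psi^n(6)-1)$ satisfy $\delta_{n+1}\le\min(\alpha\delta_n,\delta_n^2)$. Therefore
\begin{equation}\label{rate}
\psi^n(6)-1\le2^{1-2^{n-n_0}}\qquad\text{for }\ n\ge n_0:=\Big\lceil\frac{\ln(5q)}{\ln(1/\alpha)}\Big\rceil .
\end{equation}

\section{Solution to Problem A}

We begin with the diffusion case. Let $\tau_y$ be the first time at which $r_t=y$, and put
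$$
h(x,y)=\E^x[Z_{\tau_y};\tau_y<\infty].
$$
Define
\begin{equation}\label{scheme}
\begin{aligned}
K_0(r)&=\Big((1-\alpha)\E^r\int_0^\infty Z_t\,h(r,r_t)^pdt\Big)^{1-\alpha},\\
K_{n+1}(r)&=\E^r\int_0^\infty Z_tK_n(r_t)^{-p}\e^{-\alpha\int_0^tK_n(r_s)^{-q}ds}dt .
\end{aligned}
\end{equation}
Thus $K_{n+1}(r)v^\alpha$ is the performance of the feedback $C_t=K_n(r_t)^{-q}V_t$. Let
$$
\vartheta=2^\alpha q^{1-\alpha}=2(q/2)^{1/q}\le2\e^{1/(2\e)}<5/2 .
$$
The following theorem is proved in Section \ref{s-t1}.

\begin{theorem}\label{t1}
Assume \textbf{(D)}, and that $K(r)<\infty$ for some $r\in\mathcal O$.

\noindent $i)$ $K$ is the least positive $C^2$ solution of \eqref{hjb}. It satisfies \eqref{tr} and $K\le N^{1-\alpha}$, and the feedback $C_t=K(r_t)^{-q}V_t$ is optimal.

\noindent $ii)$ $K_{n+1}$ is the least positive $C^2$ solution of the linear equation
$$
Qu+(\alpha r-\gamma-\alpha K_n^{-q})u+K_n^{-p}=0 .
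$$
Moreover $K_1\le K_2\le\dots$, and
\begin{equation}\label{main1}
K_n(r)\le K(r)\le\psi^n(\vartheta)K_n(r),\qquad r\in\mathcal O,\ n\ge0 .
\end{equation}
In particular $\sup_{\mathcal O}(K/K_n-1)\le2^{1-2^{n-n_0}}$ for $n\ge n_0$.
\end{theorem}

\begin{remark}
The hypotheses of \cite[Theorem 2]{Syn} imply $N<\infty$, so Theorem \ref{t1} applies whenever that theorem does. The main assertion is the estimate \eqref{main1} for the iterates. It also controls the consumption rate, since $1\le K_n^{-q}/K^{-q}\le\psi^n(\vartheta)^q$. For $\alpha=1/2$ we have $\vartheta=2$ and
$$
\psi^n(2)-1=\frac2{3^{2^n}-1}.
$$
So five steps give a relative error below $2\cdot10^{-15}$ in every model covered by the theorem. The case $n=0$ of \eqref{main1}, which serves to start the iteration, is akin to known estimates for equations with a negative power, see \cite{Tal} and \cite{GV}.
\end{remark}

In a general model we have no substitute for $K_0$, and the initial guess is produced by another iteration. For a supermartingale $U\ge Y$ define
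\begin{equation}\label{Pi}
\Pi U_t=2\,\E_t\int_t^\infty U_s\,dB^t_s,\qquad
B^t_s=\Big(1\wedge\int_t^{s\vee t}c^U_udu\Big)^{1-\alpha}.
\end{equation}
We will see that $\Pi U$ is again a supermartingale which dominates $Y$. Let
$$
\beta_0=6,\qquad \beta_{m+1}=\exp(\beta_m/2-1).
$$
This sequence grows like a tower of exponentials; for instance $\beta_4>10^{100}$. The next theorem is proved in Section \ref{s-lin}.

\begin{theorem}\label{t2}
Consider any model with $K<\infty$, and let $U$ be a supersolution. If $N<\infty$, one may take \eqref{UN}. Let $K^m_n$ be the value at time $0$ of the process $\Gamma^n\big(\frac16\Pi^mU\big)$. Then for all $m\ge0$ and $n\ge1$,
$$
K^m_n\le K\le\psi^n(6)K^m_n+\frac{U_0}{\beta_m},
$$
and
\begin{equation}\label{main2}
0\le K-K^m_n\le\Big(\psi^n(6)-1+\frac1{\beta_m}\Big)U_0 .
\end{equation}
The number $K^m_nv^\alpha$ is the performance of the feedback $C=c^XV$ with $X=\Gamma^{n-1}\big(\frac16\Pi^mU\big)$.
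\end{theorem}

To state that this cannot be improved, we specify a class of competitors.

\begin{df}
A \textit{scheme of depth $n$} consists of functionals $F_1,\dots,F_n$, possibly vector-valued, and a real function $G$. They may depend on $\alpha$ and $\gamma$ but not on the model. In a given model the scheme computes
$$
X^0=(r_t),\qquad X^k_t=\E_tF_k(t;X^0,\dots,X^{k-1}),\quad k=1,\dots,n,
$$
and returns $G(X^1_0,\dots,X^n_0)$. Each $F_k$ may use the whole paths of its arguments, and c\`adl\`ag versions are taken.

We denote by $d(\varepsilon)$ the least depth of a scheme which, in every model with $N<\infty$, is well defined and returns $K$ with an error at most $\varepsilon N^{1-\alpha}$.
\end{df}

\begin{theorem}\label{t3}
$i)$ There is a constant $C_\alpha$, depending only on $\alpha$, such that
$$
\big|d(\varepsilon)-\log_2\ln(1/\varepsilon)-\ln^*(1/\varepsilon)\big|\le C_\alpha,\qquad0<\varepsilon\le1/3 .
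$$
The upper bound is achieved by the scheme of Theorem \ref{t2}.

\noindent $ii)$ For no $R<\infty$ is there a scheme which returns a number in $[K/R,RK]$ in every model with $N<\infty$.
\end{theorem}

\begin{remark}
The proof, given in Section \ref{s-t3}, obtains the lower bounds from bounded short-rates on finite probability spaces, where no question of measurability or versions arises. These models are not diffusions, and we claim no lower bound for schemes designed only for \eqref{r}. Part $ii)$ shows that the uniform relative bound \eqref{main1} has no analogue for general models.
\end{remark}

\section{Analytical tools}\label{s-tools}

Up to the end of the proof of Proposition \ref{p1}, $Z$ may be any positive continuous adapted process, with $K$ defined by \eqref{K}.

\begin{lemma}\label{l-ver}
Let $U$ be a supersolution.

\noindent $i)$ If $\xi\ge0$ is progressive and $\int_t^\infty\xi_sds\le b$ for a constant $b$, then
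$$
\E_t\int_t^\infty Z_s\xi_s^\alpha ds\le b^\alpha U_t .
$$
In particular $K\le U_0$, and $\Gamma X\le U$ for every positive $X$.

\noindent $ii)$ $\tilde U=U^\alpha(\Gamma U)^{1-\alpha}$ is a supersolution.
\end{lemma}

\noindent\textbf{Proof} Let $b'>b$ and $x_s=b'-\int_t^s\xi_udu$. By Young's inequality,
$$
Z\xi^\alpha\le(1-\alpha)x^\alpha Z^qU^{-p}+\alpha x^{\alpha-1}\xi U .
$$
So $x_s^\alpha U_s+\int_t^sZ\xi^\alpha du$, $s\ge t$, is a non-negative local supermartingale. Taking conditional expectations and letting $b'\downarrow b$ gives $i)$.

Let $c=c^U$. The processes
$$
U\e^{(1-\alpha)\int c}\qquad\text{and}\qquad\Gamma U\,\e^{\int(Zc^\alpha/\Gamma U-\alpha c)}
$$
are supermartingales. By H\"older's inequality, so is their geometric mean with weights $\alpha$ and $1-\alpha$. This mean equals $\tilde U\exp((1-\alpha)\int Zc^\alpha/\Gamma U)$. Since $Zc^\alpha/\Gamma U=Z^q/(U^p\,\Gamma U)=c^{\tilde U}$, we get $ii)$. $_\square$

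\begin{lemma}\label{l-comp}
Let $Y$ be a positive c\`adl\`ag solution of \eqref{Y}, let $X$ be positive and $c=c^X$. Let $S\le Y$ be such that $S+\int f$ is a local submartingale and
$$
f+\alpha cS\le Zc^\alpha\qquad\text{on }\{S>0\}.
$$
Then $S\le\Gamma X$.
\end{lemma}

\noindent\textbf{Proof} Put $D=\e^{-\alpha\int c}$. Then $DS+\int D(f+\alpha cS)$ is a local submartingale. Let $T_k\uparrow\infty$ be bounded stopping times which localize it. Fix $t$ and let $\rho=\inf\{s\ge t\colon S_s\le0\}$. By right-continuity, $S_\rho\le0$ if $\rho<\infty$. Hence on $\{T_k>t\}$,
$$
D_tS_t\le\E_t\Big[(DS)_{\rho\wedge T_k}+\int_t^{\rho\wedge T_k}DZc^\alpha ds\Big]\le\E_tY_{T_k}+D_t\,\Gamma X_t .
$$
By \eqref{Y}, $\E Y_{T_k}=(1-\alpha)\E\int_{T_k}^\infty Z^qY^{-p}ds\to0$. $_\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{p1}} In the first two steps we assume that a supersolution $U^0$ exists.

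\smallskip\textbf{Step 1.} Put $U^{n+1}=(U^n)^\alpha(\Gamma U^n)^{1-\alpha}$. By Lemma \ref{l-ver} these are supersolutions, they decrease, and $U^n\ge\Gamma U^0$. For every supersolution $S$ we have $\Gamma U^n\le S$, and so
\begin{equation}\label{damp}
U^n\le S^{1-\alpha^n}(U^0)^{\alpha^n}.
\end{equation}
Taking $S=U^m$ with $m\ge n$ gives $1\le U^n/U^m\le(U^0/\Gamma U^0)^{\alpha^n}$. Thus $U^n$ converges, locally uniformly in time, to a positive c\`adl\`ag process $Y$. It is a supersolution by Fatou's lemma, and it is the least one by \eqref{damp}.

\smallskip\textbf{Step 2.} Let $P$ be the right-hand side of \eqref{Y}. Then $H=Y-P$ is a non-negative supermartingale. The process $S=2^pP+H/2$ is at least $Y/2$, so $S^{-p}\le2^pY^{-p}$, and $S$ is a supersolution. Hence $Y\le S$, which gives $Y\le2^qP$.

Suppose that $Y\le\lambda P$ for a constant $\lambda$. Then $(\lambda^\alpha P)^{-p}\le\lambda^\alpha Y^{-p}$, so $\lambda^\alpha P$ is a supersolution and $Y\le\lambda^\alpha P$. By iteration $Y\le P$, which proves \eqref{Y}.

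Lemma \ref{l-comp} with $S=X=Y$ gives $Y\le\Gamma Y$. By Lemma \ref{l-ver}, $\Gamma Y=Y$ and $K\le Y_0=\Gamma Y_0\le K$.

\smallskip\textbf{Step 3.} Now assume only that $K<\infty$. For $k>0$ the process $k\e^{-t}$ is a supersolution for the weight $Z_t\wedge k\e^{-t}$. Let $Y^k$ be the least supersolution for this weight. A supersolution for a given weight is also one for any smaller weight. So $Y^k$ increases with $k$, and by Step 2, $Y^k_0\le K$.

An increasing limit of c\`adl\`ag supermartingales with bounded means is a c\`adl\`ag supermartingale \cite[VI.18]{DM}. By Fatou's lemma $\lim_kY^k$ is a supersolution for $Z$, so Steps 1 and 2 apply. Since $Y^k\le Y$, we also obtain $Y=\lim_kY^k$. $_\square$

\begin{lemma}\label{l-mon}
Let $U\ge0$ be a supermartingale. Let $B$ and $\tilde B$ be continuous non-decreasing adapted processes which vanish on $[0,t]$. If $\tilde B\le B$, then $\E_t\int_t^\infty Ud\tilde B\le\E_t\int_t^\infty UdB$. If $B\le1$, then $\E_t\int_t^\infty UdB\le U_t$.
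\end{lemma}

\noindent\textbf{Proof} Put $U_\infty=0$ and $\rho_a=\inf\{s\colon B_s>a\}$. Then $\int_t^\infty UdB=\int_0^\infty U_{\rho_a}da$, and similarly for $\tilde B$. If $\tilde B\le B$, then $t\le\rho_a\le\tilde\rho_a$. If $B\le1$, then $\rho_a=\infty$ for $a\ge1$. Both claims follow by optional sampling. $_\square$

\begin{lemma}\label{l-reg}
Assume \textbf{(D)}. Let $k$ and $f\ge0$ be continuous on $\mathcal O$, and let
$$
u(x)=\E^x\int_0^\infty\e^{\int_0^tk(r_s)ds}f(r_t)dt
$$
be finite on $\mathcal O$. Then $u$ is the least non-negative $C^2$ solution of $Qu+ku+f=0$.
\end{lemma}

\noindent\textbf{Proof} Let $I$ be a compact interval around a given point and $\tau$ the exit time from its interior. If $I$ is short, then $\sup_I\E^x\tau$ is small, and by Khas'minskii's lemma $\E^x\exp((1+\max_I|k|)\tau)<\infty$. By It\^o's formula, every solution $w$ of $Qw+kw+f=0$ on $I$ satisfies
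$$
w(x)=\E^x\Big[\int_0^\tau\e^{\int_0^tk(r_s)ds}f(r_t)dt+\e^{\int_0^\tau k(r_s)ds}w(r_\tau)\Big].
$$
So the Dirichlet problem on $I$ has at most one solution. Being a linear two-point problem, it then has exactly one. Give it the boundary values of $u$. By the strong Markov property, $w=u$ on $I$. Minimality follows from It\^o's formula and Fatou's lemma. $_\square$

\section{Linearization of the HJB equation}\label{s-lin}

In this section the model is arbitrary, $K<\infty$, and $Y$ is as in Proposition \ref{p1}. The first lemma compares policy iteration with the scalar Newton map. The guess $X$ may be arbitrarily bad on the set $\{Y\le H\}$. The price is an additive error $H$, which does not grow when the lemma is iterated.

\begin{lemma}\label{l-newton}
Let $H\ge0$ be a supermartingale, let $x\ge1$, and let $X$ be a positive process such that
$$
\frac{Y-H}{x}\le X\le Y\qquad\text{on }\{Y>H\}.
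$$
Then everywhere
$$
\frac{Y-H}{\psi(x)}\le\Gamma X\le Y .
$$
\end{lemma}

\noindent\textbf{Proof} The upper bound is Lemma \ref{l-ver}. Put $S=Y-H$, $c=c^X$ and $f=(1-\alpha)Z^qY^{-p}$. By \eqref{Y}, $S+\int f$ is a submartingale. We have
$$
f+\alpha cS=Zc^\alpha\Big[(1-\alpha)\Big(\frac XY\Big)^p+\alpha\frac SX\Big].
$$
Consider the set $\{S>0\}$. Where $S\le X$, the bracket is at most $1\le\psi(x)$. Where $S>X$, we have $1<S/X\le x$ and $X/Y\le X/S$, so the bracket is at most $\psi(S/X)\le\psi(x)$. Now apply Lemma \ref{l-comp} to $S/\psi(x)$. $_\square$

\bigskip
The function $\psi$ cannot be lowered. For a constant rate with $\alpha r<\gamma$, direct integration gives $\Gamma(Y/x)=Y/\psi(x)$. Thus $\Gamma$ may reduce a large ratio only by a constant factor. The operator $\Pi$ reduces it to its logarithm.

\begin{lemma}\label{l-Pi}
If $U\ge Y$ is a supermartingale, then $\Pi U$ has a c\`adl\`ag version, which is a supermartingale, and
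$$
1\le\frac{\Pi U}{Y}\le2\Big(1+\ln\frac UY\Big).
$$
\end{lemma}

\noindent\textbf{Proof} Write $c=c^U$ and $A^t_s=\int_t^sc_udu$. Note that $c\le c^Y$ and $Z=Uc^{1-\alpha}$.

\smallskip\textbf{Step 1.} For $t\le t'$ we have $B^{t'}\le B^t\le1$. By Lemma \ref{l-mon}, $\E_t\Pi U_{t'}\le\Pi U_t\le2U_t$. The non-increasing function
$$
t\mapsto\E\,\Pi U_t=2(1-\alpha)\E\int_t^\infty U_sc_s(A^t_s)^{-\alpha}\chi_{\{A^t_s<1\}}ds
$$
is right-continuous by Fatou's lemma. So a c\`adl\`ag version exists, and it suffices to prove the two bounds for a fixed $t$.

\smallskip\textbf{Step 2.} We prove the lower bound. Let
$$
\hat A_s=\int_t^sc^Y_udu,\qquad\xi_s=c^Y_s\e^{-\hat A_s},\qquad\rho=\inf\{s\ge t\colon A^t_s\ge1\}.
$$
Since $\Gamma Y=Y$, optional sampling in \eqref{mart} gives
$$
Y_t=\E_t\int_t^\rho Z_s\xi_s^\alpha ds+\E_t\big[\e^{-\alpha\hat A_\rho}Y_\rho;\rho<\infty\big].
$$
If $\rho<\infty$, then $\hat A_\rho\ge1$ and $\e^{-\alpha\hat A_\rho}\le\e^{-1}\e^{(1-\alpha)\hat A_\rho}$. As $Y$ is a supersolution, the second term is at most $\e^{-1}Y_t\le Y_t/2$.

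The first term equals $\E_t\int_t^\infty Ud\tilde B$, where $\tilde B_s=\int_t^{s\wedge\rho}c^{1-\alpha}\xi^\alpha du$ for $s\ge t$. Since $\int_t^\infty\xi\,du\le1$, H\"older's inequality gives $\tilde B\le B^t$. By Lemma \ref{l-mon} the first term is at most $\Pi U_t/2$. Hence $Y_t\le\Pi U_t$.

\smallskip\textbf{Step 3.} We prove the upper bound. For $0<a<1$ let $\rho_a=\inf\{s\colon B^t_s>a\}$ and $g(a)=\E_tU_{\rho_a}$, where $U_\infty=0$. Then $\Pi U_t=2\int_0^1g(a)da$, the function $g$ is non-increasing, and $g\le U_t$. Moreover $A^t_{\rho_a}\le a^q$, with equality if $\rho_a<\infty$. By a change of variables and Lemma \ref{l-ver} applied to $Y$,
$$
a^qg(a)\le\int_0^ag(b)\,d(b^q)=\E_t\int_t^{\rho_a}U_sc_sds=\E_t\int_t^{\rho_a}Z_sc_s^\alpha ds\le a^pY_t .
$$
Since $q-p=1$, we obtain $g(a)\le\min(U_t,Y_t/a)$. The integral of this minimum over $(0,1)$ is $Y_t(1+\ln(U_t/Y_t))$. $_\square$

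\bigskip\noindent\textbf{Proof of Theorem \ref{t2}} Put $H=U/\beta_m$. On $\{Y>H\}$ we have $1\le U/Y<\beta_m$. Since $2(1+\ln\beta_{j+1})=\beta_j$, Lemma \ref{l-Pi} applied $m$ times gives $1\le\Pi^mU/Y\le6$ on this set. Thus $X=\frac16\Pi^mU$ satisfies the assumption of Lemma \ref{l-newton} with $x=6$. Applying that lemma $n$ times with the same $H$, we get
$$
\frac{Y-H}{\psi^n(6)}\le\Gamma^nX\le Y .
$$
At time $0$ this is the first assertion. It implies \eqref{main2}, because $K^m_n\le K\le U_0$. The last assertion is the definition of $\Gamma$. $_\square$

\begin{remark}
One may avoid $\Pi$ and use only evaluations of feedback rules. Replace $\Pi$ by the map $U\mapsto U^\alpha(\Gamma U)^{1-\alpha}$. By \eqref{damp} with $S=Y$, the same proof gives Theorem \ref{t2} with $6^{\alpha^{-m}}$ in place of $\beta_m$. The error is then doubly exponentially small in both indices.
\end{remark}

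\section{Proof of Theorem \ref{t1}}\label{s-t1}

\textbf{Step 1.} Let $K(x)<\infty$ and $r_0=x$. We claim that for every stopping time $\tau$,
\begin{equation}\label{markov}
Y_\tau=Z_\tau K(r_\tau)\qquad\text{a.s. on }\{\tau<\infty\}.
\end{equation}
For $k>0$ put $\kappa_t=k\e^{-t}/Z_t$. The pair $(r_t,\kappa_t)$ is a time-homogeneous strong Markov process started at $(x,k)$. In the proof of Proposition \ref{p1}, $Y^k$ is the limit of the iterates $U^n$ for the weight $Z(1\wedge\kappa)$, with $U^0=Z\kappa$.

By induction and the strong Markov property, $U^n_\tau=Z_\tau u_n(r_\tau,\kappa_\tau)$ with Borel functions $u_n$ which do not depend on the starting point. So $Y^k_\tau=Z_\tau u(r_\tau,\kappa_\tau)$, where $u=\lim u_n$. Taking $\tau=0$ shows that $u(y,k)$ is the value \eqref{K} for the truncated weight and the initial rate $y$. By monotone convergence it increases to $K(y)$ as $k\to\infty$. Since $Y=\lim_kY^k$, we get \eqref{markov}.

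With $\tau=\tau_y$, the supermartingale property of $Y$ now gives
\begin{equation}\label{harn}
K(x)\ge h(x,y)K(y),\qquad y\in\mathcal O .
\end{equation}

\smallskip\textbf{Step 2.} We prove $i)$. Take $[z,z']\subset\mathcal O$ and a constant $\lambda\ge|\alpha r-\gamma|$ on $[z,z']$. Let $Qw=\lambda w$, $w(z)=0$, $w'(z)=1$. For $z<x\le y\le z'$,
$$
h(x,y)\ge\E^x[\e^{-\lambda\tau_y};\tau_y<\tau_z]=w(x)/w(y)>0,
$$
and there is a symmetric bound for $x\ge y$. So $h>0$, and $\liminf h\ge1$ at every point of the diagonal. By \eqref{harn}, $K$ is finite everywhere. Then \eqref{harn} holds for all $x$ and $y$. Since $K>0$, it follows that $h$ is finite and $K$ is continuous.

Hence $Y_t=Z_tK(r_t)$ for all $t$ a.s., and \eqref{Y} becomes
\begin{equation}\label{Kint}
K(x)=(1-\alpha)\E^x\int_0^\infty Z_tK(r_t)^{-p}dt .
\end{equation}
By Lemma \ref{l-reg}, $K$ is a $C^2$ solution of \eqref{hjb}. If $\tilde K$ is any positive $C^2$ solution, then $Z_t\tilde K(r_t)$ is a supersolution by It\^o's formula, so $\tilde K\ge K$.

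We have $V_{\tau_A}=0$, and $\e^{-\gamma t}V_t^\alpha\le v^\alpha Z_t$ for $t<\tau_A$. So the expectation in \eqref{tr} is at most $v^\alpha\E^rY_n$, which tends to $0$ by \eqref{Y}. The bound $K\le N^{1-\alpha}$ follows from \eqref{UN}, and the optimality of the feedback from Proposition \ref{p1}.

\smallskip\textbf{Step 3.} We show that $K_0$ is continuous and $K_0\le K\le\vartheta K_0$. By the strong Markov property, $h(x,z)=h(x,y)h(y,z)$ when $y$ lies between $x$ and $z$. By \eqref{harn}, $h(x,y)h(y,x)\le1$. These two facts give
$$
h(x,z)\ge h(x,y)h(y,z)\qquad\text{for all }x,y,z,
$$
and so $h$ is continuous. Restricting the integral in \eqref{scheme} to $t\ge\tau_y$, we also get $K_0(x)\ge h(x,y)K_0(y)$. Thus $K_0$ is continuous as soon as it is finite.

Fix $x$ and consider the measure
$$
\nu(dy)=(1-\alpha)\E^x\int_0^\infty Z_tK(r_t)^{-p}\chi_{\{r_t\in dy\}}dt .
$$
Its mass is $K(x)$ by \eqref{Kint}, and
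$$
K_0(x)^q=\int\big(h(x,y)K(y)\big)^p\nu(dy).
$$
By \eqref{harn} this is at most $K(x)^{p+1}=K(x)^q$.

For $y\ge x$ the process cannot visit $[y,\infty)$ before $\tau_y$. The strong Markov property and \eqref{Kint} therefore give $\nu([y,\infty))\le h(x,y)K(y)$. In the same way $\nu((-\infty,y])\le h(x,y)K(y)$ for $y<x$.

Let $m_+$ and $m_-$ be the masses of $[x,\infty)$ and $(-\infty,x)$. The set of $y$ with $\nu([y,\infty))\le s$ has mass at most $s$, so
$$
\int_{[x,\infty)}\nu([y,\infty))^p\nu(dy)\ge\int_0^{m_+}s^pds=\frac{m_+^q}q .
$$
The left half-line is treated alike. By convexity,
$$
K_0(x)^q\ge\frac{m_+^q+m_-^q}{q}\ge\frac{K(x)^q}{2^pq}=\Big(\frac{K(x)}{\vartheta}\Big)^q .
$$

\smallskip\textbf{Step 4.} Put $X^n_t=Z_tK_n(r_t)$. Suppose that $K_n$ is continuous and satisfies \eqref{main1}. Then $K_{n+1}(r)=\Gamma X^n_0\le K(r)$. By Lemma \ref{l-reg}, $K_{n+1}$ is the least positive $C^2$ solution of the stated linear equation. By the Markov property, $X^{n+1}=\Gamma X^n$. Lemma \ref{l-newton} with $H=0$ gives \eqref{main1} for $n+1$. So \eqref{main1} holds for all $n$, and the last claim of the theorem follows from \eqref{rate}.

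Finally let $n\ge1$, $S=X^n$, $\tilde c=c^{X^{n-1}}$ and $f=Z\tilde c^\alpha-\alpha\tilde cS$. Then $S+\int f$ is a local martingale. The rate $c^S$ maximizes $c\mapsto Zc^\alpha-\alpha cS$, so $f+\alpha c^SS\le Z(c^S)^\alpha$. Lemma \ref{l-comp} yields $X^n\le\Gamma X^n$, that is, $K_n\le K_{n+1}$. $_\square$

\section{Proof of Theorem \ref{t3}}\label{s-t3}

\textbf{Step 1. The upper bound.} With $U$ given by \eqref{UN}, the number $K^m_n$ is returned by a scheme of depth $1+m+n$.

If $x\ge1$ and $\beta_m\ge2x+6$, then $\beta_{m+1}\ge\e^{x+2}\ge2\e^x+6$. Since $\beta_2\ge8$, we get $\beta_m\ge2/\varepsilon$ for $m=\ln^*(1/\varepsilon)+2$. By \eqref{rate}, $\psi^n(6)-1\le\varepsilon/2$ for $n=n_0+\lceil\log_2\log_2(4/\varepsilon)\rceil$. Now \eqref{main2} gives the upper bound for $d(\varepsilon)$.

\smallskip\textbf{Step 2. Coin models.} A \textit{coin model with $n$ layers} has dates $0,\dots,T$ and finitely many independent fair coins, divided into layers $1,\dots,n$. Coin $i$ has two fixed dates $1\le s_i<t_i\le T$. It is shown either \textit{early}, at $s_i$, or \textit{late}, at $t_i$, according to the following rules.
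\begin{itemize}
\item For a coin $i$ of layer $k<n$, the choice is a function of the coins $j$ of layer $k+1$ with $t_j\le s_i$.
\item For a coin of layer $n$, the choice is deterministic.
\end{itemize}
The model also has weights $\ell_0,\dots,\ell_T>0$, where $\ell_t$ is a function of the coins $j$ of layer $1$ with $t_j\le t$.

Let $\mathcal G_t$ be the information given by the coins shown up to date $t$. The set of these coins is determined by the coins with $t_j\le t$, which are shown in any case. Therefore conditioning on $\mathcal G_t$ means averaging over the coins not yet shown.

Put $\mathcal M_tz=\big(\E(z^{1/q}|\mathcal G_t)\big)^q$ and
\begin{equation}\label{rec}
z_{T+1}=0,\qquad z_t=\ell_t+\mathcal M_tz_{t+1}.
\end{equation}
We call $z_0^{1/q}$ the \textit{value} of the model and $\E\sum_t\ell_t$ its \textit{mass}. The number $z_0$ is an increasing, continuous function of the weights, homogeneous of degree one.

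Two coin models are \textit{twins} if they differ only in the deterministic choices for the top layer. In particular twins have the same weights.

To a coin model and $\eta\in(0,1)$ we attach a short-rate model. Let $\mathcal F_s=\mathcal G_{\lfloor s\rfloor\wedge T}$. Let $\ln Z$ be continuous and piecewise linear, with $Z_0=1$ and $Z^q=\ell_t$ on $[t+\eta,t+1]$ for $t=0,\dots,T$. It is linear on each $[t,t+\eta]$ and has slope $-1/\eta$ after $T+1$. This defines a bounded adapted rate $r=(\gamma+(\ln Z)')/\alpha$, with the right derivative, and $N<\infty$.

The filtration is constant on $[t,t+1)$. So \eqref{Y} gives $(Y^q)'=-Z^q$ there, and $Y_{(t+1)-}=\E_tY_{t+1}$. It also gives $Y_T^q=\int_T^\infty Z^qds$. Thus $K^q$ is given by \eqref{rec} with the weights $\int_t^{t+1}Z^qds$ for $t<T$ and $\int_T^\infty Z^qds$ for $t=T$. As $\eta\to0$, $K$ tends to the value of the coin model and $N$ tends to its mass.

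\begin{lemma}\label{l-twin}
A scheme of depth at most $n$ returns the same number in the short-rate models attached, with the same $\eta$, to twins with $n$ layers.
\end{lemma}

\noindent\textbf{Proof} We claim that for $k<n$ the paths $X^0,\dots,X^k$ are functions of the layers $1,\dots,k+1$, and the same functions in both twins. This is clear for $k=0$.

Suppose that it holds for $k-1$, where $k<n$. Then $X^k_t$ is obtained by averaging a function of the layers $1,\dots,k$ over those coins of these layers which are not shown by time $t$. The set of such coins is determined by the layers $2,\dots,k+1$, by the same rule in both twins. This proves the claim.

Finally, $X^1_0,\dots,X^n_0$ are unconditional expectations of functionals of $X^0,\dots,X^{n-1}$, so they agree. $_\square$

\bigskip\textbf{Step 3. A new bottom layer.} We say that a coin model has \textit{size} $S$, an integer, if $T+1\le S$ and $1/S\le\ell_t\le S$ for all $t$. Let $A=\lceil3+3/\alpha\rceil$. In this step we also allow models with no coins.

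\begin{lemma}\label{l-ref}
Let $S$ be larger than a constant depending only on $\alpha$. Every coin model of size $S$ can be transformed into a coin model of size $2^{S^{A+1}}$ with one more layer, in such a way that $z_0$ is multiplied by a factor in $[1-3/S,1+3/S]$. Twins are transformed into twins, and so are two models with no coins and the same $T$.
\end{lemma}

\noindent\textbf{Proof} The idea is to encode each old weight in the number of new coins which are shown early. Put $M=S^{A-1}$, $\lambda=S^{-A}$ and $L=(T+1)M$. Let $w$ take the values $\delta$ and $2-\delta$ with equal probabilities, where $\delta\in(0,1)$ is chosen so that $\E w^{-p}=S^2$. Then $\E w=1$ and $\delta^{-q}\le(2S^2)^{1/\alpha}\le S^{3/\alpha}$.

The new dates are $0,\dots,L+1$. The dates $tM+1,\dots,(t+1)M$ form \textit{block} $t$. The old coins are moved one layer up and keep their rules, with each old date $t$ replaced by $tM+1$. The new layer $1$ consists of independent copies $w_1,\dots,w_L$ of $w$, with $s_j=j$ and $t_j=j+1$. With $P_j=(w_1\cdots w_{j-1})^q$, the new weights are
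$$
\ell'_0=\lambda,\qquad\ell'_j=\lambda P_j\quad(1\le j\le L),\qquad\ell'_{L+1}=S^{-2}P_{L+1}.
$$
Since $L\le S^A$, they lie between $S^{-A-3S^A/\alpha}$ and $2^{qS^A}$. This gives the claimed size for large $S$.

The numbers $(M-k+kS^2)\lambda$, $k=0,\dots,M$, run from $1/S$ to $S$ in steps smaller than $S^{-2}$. Let $k_t$ be the largest $k$ for which this number does not exceed $\ell_t$. Then
\begin{equation}\label{kt}
(1-1/S)\ell_t\le(M-k_t+k_tS^2)\lambda\le\ell_t .
\end{equation}
The first $k_t$ new coins of block $t$ are shown early and the others late. This obeys the rules of a coin model. The assertion about twins is clear from the construction.

It remains to compute $z'_0$. Put $\Phi(s)=\big(\E(s+w^q)^{1/q}\big)^q$ and $x_{L+1}=S^{-2}$. For $j$ in block $t$ define, using the old filtration,
$$
\bar x_j=\mathcal M_tx_{j+1},\qquad
x_j=\begin{cases}\bar x_j+\lambda&\text{if $w_j$ is late},\\ \bar x_j\Phi(\lambda/\bar x_j)&\text{if $w_j$ is early}.\end{cases}
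$$
Then $x_j$ is $\mathcal G_t$-measurable and $x_j\ge\bar x_j\ge S^{-2}$. Also $\bar x_j=x_{j+1}$ unless $j$ ends a block.

Let $\bar w_j=w_j$ if $w_j$ is early, and $\bar w_j=1$ otherwise. Backward induction in \eqref{rec} gives
$$
z'_j=P_j(\lambda+\bar w_j^q\bar x_j)\quad(1\le j\le L),\qquad z'_0=\lambda+x_1 .
$$
Indeed, averaging $(z'_{j+1})^{1/q}$ over $w_{j+1}$, if $j<L$, gives $(P_{j+1}x_{j+1})^{1/q}$; for $j=L$ it has this form already. Averaging further over the old coins not yet shown, and over $w_j$ if it is late, gives $\bar w_j(P_j\bar x_j)^{1/q}$.

We have $\Phi(0)=1$ and
$$
\Phi'(s)=\big(\E(s+w^q)^{1/q}\big)^p\,\E(s+w^q)^{-\alpha}.
$$
For $0\le s\le\lambda S^2$ the choice of $A$ gives $s\le w^q/S$. So $\Phi'(s)/S^2$ lies between $(1+1/S)^{-\alpha}$ and $(1+1/S)^\alpha$. Thus $x_j-\bar x_j$ equals $\lambda$ for a late coin, and equals $\lambda S^2$ up to a factor in $[1-1/S,1+1/S]$ for an early one. Summing over a block and using \eqref{kt}, we get
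$$
x_{tM+1}=\tilde\ell_t+\mathcal M_tx_{(t+1)M+1},\qquad1-\frac2S\le\frac{\tilde\ell_t}{\ell_t}\le1+\frac1S .
$$
Hence $z'_0$ is given by \eqref{rec} for the old filtration and the weights $\tilde\ell_t$, after adding $\lambda\le\ell_0/S$ to the first weight and $S^{-2}\le\ell_T/S$ to the last. Monotonicity and homogeneity complete the proof. $_\square$

\bigskip
Let $S_{k+1}=2^{S_k^{A+1}}$. Start from two models with no coins and $T=0$, whose weights lie in $[1,S_0]$, and apply Lemma \ref{l-ref} $k\ge1$ times. We obtain twins with $k$ layers and mass at most $S_k^2$. If $S_0$ is large, then for all $k$ the numbers $z_0$ of these twins differ from the initial weights by factors in $[0.9,1.1]$.

This proves $ii)$. Indeed, take the initial weights $1$ and $S_0$, and let $k$ be at least the depth of the scheme. For large $S_0$ and small $\eta$, the two attached models have values $K$ whose ratio exceeds $R^2$. By Lemma \ref{l-twin} the scheme returns the same number in both.

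For $i)$ we take the initial weights $4$ and $2$ and fix a large $S_0=S_0(\alpha)\ge A+2$. The values of the twins then lie in $[1,5]$ and differ by at least $3.6^{1/q}-2.2^{1/q}$. Moreover $S_{k+1}^{A+2}\le\exp(S_k^{A+2})$, so
\begin{equation}\label{tower}
\ln^*(S_k^{A+2})\le k+\ln^*(S_0^{A+2}).
\end{equation}

\smallskip\textbf{Step 4. A new top layer.} Take twins with values $a>b$ in $[1,5]$. Shift all their dates by $2$, divide their weights by $4$, and give the new dates $0$ and $1$ the weights $1/2$ and $1/4$. Add a top layer consisting of one coin with dates $1$ and $2$. Its outcome decides which of the two twins supplies the choices for the former top layer.

Showing the new coin early or late gives a new pair of twins. Let $f(y)=((1+y^q)/2)^{1/q}$. By \eqref{rec} their values are
$$
a'=f\Big(\frac{f(a)+f(b)}2\Big),\qquad b'=f\Big(f\Big(\frac{a+b}2\Big)\Big).
$$
The function $f$ maps $[1,5]$ into itself, and $f'$ and $f''$ are positive there. Hence $a'-b'\ge\theta(a-b)^2$ for some $\theta=\theta(\alpha)\in(0,1)$. A mass $m$ is replaced by $(3+m)/4$.

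Apply this operation $j$ times to the twins from the end of Step 3. We get twins with $k+j$ layers and mass at most $S_k^2$. Their values differ by at least $\exp(-C_12^j)$, where $C_1>0$ depends only on $\alpha$.

\smallskip\textbf{Step 5. The lower bound.} Suppose that $d(\varepsilon)\le k+j$. By Lemma \ref{l-twin}, the values $K$ of the two attached models differ by at most $2\varepsilon N^{1-\alpha}$. Letting $\eta\to0$ we obtain
\begin{equation}\label{contra}
\exp(-C_12^j)\le2\varepsilon S_k^2 .
\end{equation}
For small $\varepsilon$, let $k\ge1$ and $j\ge0$ be the largest integers with
$$
2S_k^2<\varepsilon^{-1/2},\qquad C_12^j\le\tfrac12\ln(1/\varepsilon).
$$
Then \eqref{contra} fails, so $d(\varepsilon)>k+j$. By maximality, $j\ge\log_2\ln(1/\varepsilon)-\log_2(4C_1)$ and $1/\varepsilon\le4S_{k+1}^4\le S_{k+1}^{A+2}$. By \eqref{tower}, $k\ge\ln^*(1/\varepsilon)-1-\ln^*(S_0^{A+2})$. This proves the lower bound for small $\varepsilon$, and the remaining $\varepsilon$ are covered by enlarging $C_\alpha$. $_\square$

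\section{Vasicek model}

We compare Theorem \ref{t1} with \cite{Syn} in the model
$$
dr_t=(a-br_t)dt+\sigma dW_t,\qquad a,b,\sigma>0 .
$$
Put
$$
\gamma_*=\frac{\alpha a}b+\frac{\alpha^2\sigma^2}{2b^2},\qquad
D_t=\exp\Big(\frac{\alpha\sigma}bW_t-\frac{\alpha^2\sigma^2}{2b^2}t\Big).
$$
Integrating the equation gives
$$
Z_t=D_t\,\e^{-(\gamma-\gamma_*)t-\frac\alpha b(r_t-r)}.
$$
Under the density $D$ the rate is again an Ornstein--Uhlenbeck process with the same $b$ and $\sigma$. Hence
\begin{equation}\label{EZ}
\E^rZ_t=\phi(t)\exp\Big(-(\gamma-\gamma_*)t+\frac{\alpha r}b(1-\e^{-bt})\Big),
\end{equation}
where $\phi$ does not depend on $r$ and lies between two positive constants.

Let $\gamma>\gamma_*$. The same change of measure gives $\E^r\int_0^\infty Z^qD^{-p}dt<\infty$. For $\xi$ as in \eqref{K}, Lemma \ref{l-mon} gives $\E^r\int_0^\infty D\xi\,dt\le1$. So $K(r)<\infty$ by H\"older's inequality. If $\gamma\le\gamma_*$, then \eqref{EZ} and $\xi=T^{-1}\chi_{[0,T]}$ with $T\to\infty$ give $K(r)=\infty$.

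Thus \eqref{main1} holds on all of $\mathbb R$ for every $\gamma>\gamma_*$, with constants that do not deteriorate as $\gamma\downarrow\gamma_*$. In \cite{Syn} the hypotheses are verified only when $\gamma$ exceeds two thresholds, one of which is
$$
\frac{\alpha a}b+\frac{\alpha^2\sigma^2}{(1-\alpha)b^2}>\gamma_* .
$$

No estimate like \eqref{main1} holds for the scheme of \cite{Syn}. Its iterates with first index $m$ do not exceed the value under the constraint $C\le mV$. They are therefore at most $m^\alpha\int_0^\infty\E^rZ_tdt$, which by \eqref{EZ} is $O(|r|^{-1})$ as $r\to-\infty$. On the other hand, $\xi=|r|\chi_{[0,1/|r|]}$ shows that $K(r)$ is at least a constant times $|r|^{\alpha-1}$ for $r\le-1$. So the ratio of each of those iterates to $K$ tends to $0$ as $r\to-\infty$.

\end{document}
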